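# A Minimax Trichotomy for Contaminated Mixture of Multinomial Logistic Experts with an Arbitrary Pre-trained Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A contaminated mixture of experts (MoE) couples a frozen pre-trained model with trainable adapters through a softmax gate. For classification with one adapter, Yan, Le, Pham, Nguyen and Ho (2026) state that the maximum likelihood estimator (MLE) converges at rate $(\log n/n)^{1/2}$ whenever the two experts differ in structure. We determine the exact minimax rate for every pre-trained classifier and any number of analytic adapters. Near any regular parameter the rate is $n^{-1/2}$, $n^{-1/6}$ or constant. One linear equation decides which, and the MLE attains the rate with no logarithmic loss. Regularity does not involve the pre-trained model. It holds off an explicit null set for tanh, sigmoid and GELU adapters, and it cannot be dropped. All three rates occur, and heterogeneity alone does not guarantee the first one. We prove the rate $n^{-1/2}$ for the usual heterogeneous pairs, and we find the exact transition from $n^{-1/6}$ to $n^{-1/2}$ for a family of pre-trained models that varies with the sample size.

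## 1 Introduction

A mixture of experts [4] predicts by averaging several specialized models with input-dependent weights. In a contaminated MoE one expert is a frozen pre-trained model, and only the gate and the adapters are learned. Estimation rates for regression were obtained in [2] for input-free gates and in [3] for softmax gates.

Yan et al. [1] took up classification. Their central result, Theorem 3, states that if the pre-trained expert and the adapter are structurally different, then the MLE has uniform error $O((\log n/n)^{1/2})$. Their Theorem 4 bounds the squared minimax risk from below by $n^{-1-\varepsilon}$ for every $\varepsilon>0$. The case of several adapters is left open there. It is also unclear which pre-trained models really give the parametric rate, and what happens for the others.

**Contributions.** We address these questions with no assumption on the pre-trained model beyond measurability.

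*1. Arbitrary pre-trained model.* Theorems 1 and 2 show that the local minimax rate at a regular parameter is exactly $n^{-1/2}$, $n^{-1/6}$ or $1$. This list does not grow with the number of adapters, classes or covariates. Corollary 1 is the global version.

*2. Homogeneous-expert regime.* With at least two adapters, one of them can merge with the pre-trained model while all parameters keep the local rate $n^{-1/2}$ (Corollary 2).

*3. Heterogeneous-expert regime.* Theorem 3 proves the exact rate $n^{-1/2}$ for the expert pairs discussed in [1], and for deep ReLU pre-trained models. Example 1 shows that Theorem 3 of [1] is false for general heterogeneous pairs. Theorem 4 describes the passage between the two polynomial rates.

Section 2 sets up the problem, Section 3 states the results, and Section 4 gives two examples. The proofs are in the appendices.

**Table 1.** Minimax rates near a regular parameter. Each is attained by the MLE. See Definition 1 for the terminology.

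| Pre-trained model | Rate | Result |
|---|---|---|
| No null direction | $n^{-1/2}$ | Theorems 1–3 |
| A null direction, but no flat one | $n^{-1/6}$ | Theorems 1, 2 |
| Rough perturbation of size $\delta$ of the previous case | $\min\{n^{-1/6},\delta^{-1}n^{-1/2}\}$ | Theorem 4 |
| A flat null direction | $1$ | Theorem 2 |

**Notation.** We write $[k]=\{1,\dots,k\}$ and use $\|\cdot\|$ for the Euclidean norm. The norms of $L^2(P_X)$ and $L^\infty(P_X)$ are $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and "a.e." refers to $P_X$ unless stated otherwise. The Hellinger distance is $d_H$, the logistic function is $\sigma$, and the standard normal distribution function is $\Phi$, so that $\mathrm{GELU}(z)=z\Phi(z)$. The derivative in direction $v$ is $\partial_v$. Constants in $\lesssim$ and $\asymp$ may depend on the model and the parameter space, but not on $n$ or the true parameter.

## 2 Preliminaries

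### 2.1 Problem Setup

We observe i.i.d. pairs $(X_i,Y_i)\in\mathbb R^d\times[K]$, $i\in[n]$, where $K\ge2$. For $y\in\mathbb R^{K-1}$ let
$$\mathsf S(y)=\frac{(e^{y_1},\dots,e^{y_{K-1}},1)}{1+\sum_{s<K}e^{y_s}} .$$
An adapter is a classifier $f(x,\eta)=\mathsf S(h(x,\eta))$, where $h=(h_1,\dots,h_{K-1})$ lists its log-odds. With $k\ge1$ adapters the parameter is $G=(\beta_j,\tau_j,\eta_j)_{j\in[k]}$. Put $g_0=0$, $g_j(x)=\beta_j^\top x+\tau_j$ and $\pi_j=e^{g_j}/\sum_{i=0}^k e^{g_i}$. The vector of conditional class probabilities is
$$p_G(x)=\pi_0(x)f_0(x)+M_G(x),\qquad M_G(x)=\sum_{j=1}^k\pi_j(x)f(x,\eta_j). \tag{1}$$
The model of [1] is the case $k=1$. Primes mark quantities attached to a second parameter $G'$.

**Assumptions.**

*(i) Experts.* The pre-trained model $f_0$ is a known measurable map into the probability simplex. The function $h$ is real-analytic on $\mathbb R^d\times\mathbb R^q$. We speak of *ridge adapters with activation $\phi$* when $h_s(x,\eta_j)=\phi(\eta_{js}^\top x)-\phi(0)$. This is the expert $\phi(\eta_s^\top x)$ of [1] with its normalization $\eta_K=0$.

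*(ii) Covariates.* The law $P_X$ has a Lebesgue density and compact support. Hence an identity between analytic functions holds everywhere once it holds with positive probability.

*(iii) Parameters.* The true parameter $G_*$ lies in a compact set $\Xi$ and may depend on $n$.

**Maximum likelihood estimation.** The MLE $\widehat G_n$ is any measurable maximizer of $\sum_i\log p_G(Y_i\mid X_i)$ over $\Xi$. Let $D(G,G')$ be the Euclidean distance minimized over relabelings of the adapters. For $k=1$ it is equivalent on compact sets to the loss $D_2$ of [1]. We write
$$\mathcal H(G,G')=\mathbb E_X\big[d_H(p_G(X),p_{G'}(X))\big],\qquad
\mathcal R_n(\Xi,f_0)=\inf_{\widetilde G_n}\sup_{G_*\in\Xi}\mathbb E\,D(\widetilde G_n,G_*),$$
where the infimum runs over all estimators.

**Related work.** Rates for mixtures with one known component appear in [5, 6, 7], and MoE versions in [2, 3, 8]. These papers assume that the known component is distinguishable from the unknown ones, or that it is built from the same family. Do, Ho and Nguyen [6] noticed that piecewise linear networks yield distinguishable components, which anticipates condition (H1) below. Multinomial logistic MoE without a frozen expert is studied in [9, 10].

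Rotnitzky et al. [11] derive pointwise rates when the information matrix has corank one, in terms of the order of the degeneracy. Heinrich and Kahn [12] show that uniform rates in mixtures can be slower than pointwise ones, and find $n^{-1/6}$ when two components collide. In our $n^{-1/6}$ case no experts collide.

We borrow several tools. Proposition 2 combines Watanabe's use of resolution of singularities [13] with a normalized-score argument in the style of Gassiat [14], and we claim no novelty for it. Testing a Łojasiewicz inequality along arcs is classical [17]. Lemma 5 uses the Kolchin–Ostrowski argument [18] and the complex poles of tanh, as in [20].

**Main challenges.**

*1. No structure on $f_0$.* Linear independence between $f_0$ and the adapters may fail. We use the failed relation itself to eliminate $f_0$ from the problem.

*2. A finite label set.* At a fixed $x$ all derivatives of all adapters lie in $\mathbb R^K$, so the label cannot separate them. We separate them through the algebraic independence of the odds as functions of $x$.

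*3. Uniformity.* Cancellation beyond third order must be excluded for two parameters that move simultaneously, including pairs that differ mainly in the gate.

### 2.2 Fundamental Statistical Properties

Estimation can be obstructed infinitesimally or globally.

**Definition 1.** A vector $v\ne0$ is a *null direction* at $G$ if $\partial_vp_G=0$ a.e., that is,
$$(\partial_v\pi_0)\,f_0+\partial_vM_G=0\quad\text{a.e.} \tag{2}$$
It is *flat* if it moves only the intercepts $\tau_1,\dots,\tau_k$. The *order* $r(G)$ is $1$ if there is no null direction, $\infty$ if there is a flat one, and $3$ otherwise. Two parameters are *confounded* if $D(G,G')>0$ and $p_G=p_{G'}$ a.e.

Equation (2) is linear in $v$, and its solutions form the kernel of the Fisher information.

All fields below are subfields of the field of quotients of real-analytic functions on $\mathbb R^d$. Let $\mathbb F_G$ be generated over $\mathbb R$ by the coordinates of $x$, the functions $e^{g_j}$, and all $\eta$-derivatives of order at least one of the $h_s(\cdot,\eta)$ at $\eta_1,\dots,\eta_k$.

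**Definition 2 (Regularity).** A parameter $G$ is *regular* if:

- (R1) $\partial_\xi h(\cdot,\eta_j)\not\equiv0$ for all $j$ and all $\xi\in\mathbb R^q\setminus\{0\}$;
- (R2) the odds $T_{js}=e^{h_s(\cdot,\eta_j)}$, $j\in[k]$, $s<K$, are algebraically independent over $\mathbb F_G$;
- (R3) $k=1$, or the vectors $0,\beta_1,\dots,\beta_k$ are distinct.

The pre-trained model plays no part in this definition.

**Proposition 1 (Regular parameters).**

*(a) For ridge adapters, let $\Omega_0$ be the open set on which (R3) holds and the vectors $\eta_{js}$ are nonzero and distinct up to sign. If $\phi$ is tanh, sigmoid or GELU, then every point of $\Omega_0$ is regular.*

*(b) Suppose $\eta=(\lambda,\omega)$ with $\lambda\in\mathbb R^{K-1}$ and $h_s(x,\eta)=\lambda_s\psi_s(x,\omega)+\chi_s(x,\omega)$, where no $\psi_s$ is a function of $\omega$ alone. If the condition in (R1) holds at one value of $\eta$, then Lebesgue-almost every $G$ is regular.*

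Part (b) covers linear adapters. It also covers analytic networks of any depth with a trainable linear output layer, provided the parametrization is first-order identifiable somewhere.

**Proposition 2 (Density estimation rate).** *For every $f_0$ and every compact $\Xi$, we have $\mathcal H(G,G')\asymp\|p_G-p_{G'}\|_2$ on $\Xi\times\Xi$, and*
$$\sup_{G_*\in\Xi}\mathbb E\,\|p_{\widehat G_n}-p_{G_*}\|_2^2\lesssim n^{-1}.$$
*For any fixed classifier $f^\dagger$, the constants are uniform over the pre-trained models $(1-\delta)f_0+\delta f^\dagger$, $\delta\in[0,1]$.*

Both propositions are proved in Appendix B.

## 3 Convergence Analysis of Parameter Estimation

### 3.1 Arbitrary pre-trained model

We begin with the upper bound.

**Theorem 1.** *Let $f_0$ be any pre-trained model, and let $\bar G$ be regular with $r=r(\bar G)<\infty$. For every sufficiently small closed ball $\Xi$ centered at $\bar G$ there is $c>0$ such that*
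$$\mathcal H(G,G')\ge c\,D(G,G')^r\qquad\text{for all }G,G'\in\Xi. \tag{3}$$
*Consequently,*
$$\sup_{G_*\in\Xi}\Big(\mathbb E\,D(\widehat G_n,G_*)^2\Big)^{1/2}\lesssim n^{-1/(2r)}. \tag{4}$$

Thus no choice of $f_0$ can produce a finite degeneracy of order greater than three. The next theorem gives the matching lower bound, with the convention $n^{-1/\infty}=1$.

**Theorem 2.** *Let $f_0$ be any pre-trained model, let $\bar G$ be regular, and put $r=r(\bar G)\in\{1,3,\infty\}$. If $\bar G$ is interior to $\Xi$, then*
$$\mathcal R_n(\Xi,f_0)\gtrsim n^{-1/(2r)}.$$
*Moreover, at every regular $\bar G$, each of the three values of $r$ is taken by some strictly positive $f_0$.*

The same three rates describe the global problem, for example on the set $\Omega_0$ of Proposition 1(a).

**Corollary 1.** *Let $\Omega$ be a nonempty open set of regular parameters, and let $f_0$ be arbitrary. Put $r=\infty$ if $\Omega$ contains a confounded pair. Otherwise put $r=\max_{G\in\Omega}r(G)$, which is then $1$ or $3$. If $r<\infty$, then (3) and (4) hold on every compact $\Xi\subset\Omega$. In all cases there is a compact $\Xi_0\subset\Omega$ such that*
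$$\mathcal R_n(\Xi,f_0)\asymp n^{-1/(2r)}\qquad\text{for every compact }\Xi\text{ with }\Xi_0\subset\Xi\subset\Omega.$$

The proofs are in Appendix A.1.

### 3.2 Homogeneous-expert regime

Now let the pre-trained model belong to the adapter family, and consider a parameter at which the first adapter has merged with it.

**Corollary 2.** *Let $\bar G$ be regular and $f_0=f(\cdot,\bar\eta_1)$. Then $r(\bar G)=\infty$ if $k=1$, and $r(\bar G)=1$ if $k\ge2$.*

The bounds of [1] for one adapter contain inverse powers of the distance from the adapter to the pre-trained expert. With a second adapter no such factor appears: the rate is $n^{-1/2}$ uniformly on a neighborhood of $\bar G$. The statement is necessarily local, because exchanging $\pi_0$ and $\pi_1$ gives a different parameter with the same density. See Appendix A.2 for the proof.

### 3.3 Heterogeneous-expert regime

Call a classifier *rough* if it does not agree a.e. with a vector of quotients of real-analytic functions. An example is a network whose log-odds agree with two different affine maps on two sets of positive probability.

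**Theorem 3.** *Consider ridge adapters with $\phi\in\{\mathrm{id},\tanh,\mathrm{GELU}\}$. Suppose that one of the following holds:*

- *(H1) $f_0$ is rough;*
- *(H2) on a set of positive probability, $f_0(x)=\mathsf S\big((\phi_0(a_s^\top x)+b_s)_{s<K}\big)$, where some $a_s\ne0$ and $\phi_0\in\{\mathrm{id},\tanh,\mathrm{GELU}\}\setminus\{\phi\}$.*

*Let $\Xi$ be compact with nonempty interior. If $k\ge2$, assume also that $\phi\ne\mathrm{id}$ and $\Xi\subset\Omega_0$. Then (3) and (4) hold with $r=1$, and $\mathcal R_n(\Xi,f_0)\asymp n^{-1/2}$.*

For $k=1$ no regularity is required. The theorem covers the linear–tanh, tanh–linear and linear–GELU pairs discussed in [1]. For these it removes both the logarithm in the upper bound and the $\varepsilon$ in the lower bound. With tanh or GELU adapters, (H2) also covers any pre-trained ReLU network whose log-odds are nonconstant on a linear region of positive probability.

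The constants in Theorem 3 depend on $f_0$. The next result shows exactly how they deteriorate along a path to a model of order three.

**Theorem 4.** *Let $\bar G$ be regular, with $r(\bar G)=3$ for the pre-trained model $f_0$. Let $f^\dagger$ be rough and put $f_0^\delta=(1-\delta)f_0+\delta f^\dagger$. For every sufficiently small closed ball $\Xi$ centered at $\bar G$,*
$$\mathcal R_n(\Xi,f_0^\delta)\asymp\min\{n^{-1/6},\ \delta^{-1}n^{-1/2}\}$$
*uniformly in $n\ge1$ and $\delta\in[0,1]$, and the MLE attains this rate. The lower bound holds for every pre-trained model within $L^2$ distance $2\delta$ of $f_0$.*

Taking $\delta=n^{-b}$ with $0\le b\le1/3$ gives every exponent between $1/6$ and $1/2$. Theorems 3 and 4 are proved in Appendix A.3.

## 4 Examples

Both examples have $k=1$, $K=2$ and a tanh adapter. They are verified in Appendix A.4.

**Example 1 (Heterogeneity is not sufficient).** Fix $\bar\eta\ne0$ and a small $\xi\ne0$. Let the pre-trained model be the linearized network
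$$f_0=f(\cdot,\bar\eta)+\partial_\xi f(\cdot,\bar\eta).$$
This is a strictly positive analytic classifier that equals no tanh adapter, so the pair is heterogeneous. Yet the parameter $\bar G=(0,0,\bar\eta)$ has order three. On any $\Xi$ with $\bar G$ in its interior, neither $e^{\tau}$ nor $\eta$ can be estimated uniformly faster than $n^{-1/6}$. Hence Theorem 3 of [1] needs a further hypothesis. The linear independence claimed in Appendix A.2.1 of [1] fails for this pair.

**Example 2 (Regularity cannot be dropped).** Let $X$ be uniform on $[-1,1]$ and let
$$f_0(1\mid x)=\frac12+\frac{x}{2(\sqrt5\,x+4)}.$$
Let $\Xi$ be a closed ball around the origin, which is not a regular parameter. Then $\mathcal R_n(\Xi,f_0)\to0$, but $\mathcal R_n(\Xi,f_0)\gtrsim n^{-1/10}$. So the rate is none of the three.

## 5 Conclusion

At regular parameters, a pre-trained classifier affects the local minimax exponent only through the solutions of the linear equation (2). There are three outcomes, whatever the number of adapters, and the MLE is rate-optimal in each. The usual heterogeneous pairs have the best outcome, but structural difference by itself does not ensure it.

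Our analysis assumes analytic adapters and a known number of them. It does not classify the rates at irregular parameters, where Example 2 shows that others occur. It also does not revisit the distance-weighted bounds of [1] for a single homogeneous adapter.

## Appendix A. Proof of Main Results

The functions $\pi_j$ and $M_G$ are jointly analytic in $(x,G)$, and $P_X$ has compact support. So $G\mapsto p_G$ is analytic as a map into $L^\infty(P_X)$. On a compact $\Xi$, the entries of $p_G$ are bounded below by a positive constant that does not depend on $f_0$.

We write $\operatorname{ord}$ for the order of vanishing at $\epsilon=0$. We use the *curve selection lemma* [16]: if $A\subset\mathbb R^N$ is defined by finitely many analytic inequalities and $z_0\in\overline A$, then some analytic arc $z(\epsilon)$ has $z(0)=z_0$ and lies in $A$ for all small $\epsilon>0$.

### A.1 Arbitrary pre-trained model

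Fix a regular $\bar G$, and let bars denote values at $\bar G$. For a direction $v$ at $\bar G$ put
$$\ell_j=\partial_vg_j,\qquad V_j=\partial_vh(\cdot,\eta_j),\qquad \mu=\sum_{j}\bar\pi_j\ell_j,\qquad \dot\pi_j=\partial_v\pi_j=\bar\pi_j(\ell_j-\mu).$$
Each $\ell_j$ is affine in $x$, and $\ell_0=0$.

Let $\mathbb F\supset\mathbb F_{\bar G}$ be a field over which the odds $T_{js}$ of $\bar G$ are algebraically independent. Except in Appendix A.3 we take $\mathbb F=\mathbb F_{\bar G}$. For a polynomial $Q\in\mathbb F[\alpha_1,\dots,\alpha_{K-1}]$, define $[Q]_j$ by applying $Q(\partial/\partial y)$ to $\mathsf S(y)$ and then setting $y=h(x,\bar\eta_j)$. In this notation
$$\partial_vp_{\bar G}=\dot\pi_0f_0+\sum_{j=1}^k\big[\dot\pi_j+\bar\pi_j\,\alpha^\top V_j\big]_j. \tag{5}$$

**Lemma 1.** *If $\sum_j[Q_j]_j$ has entries in $\mathbb F$, then every $Q_j$ is zero.*

*Proof.* By algebraic independence, the last entry gives an identity between rational functions in indeterminates $T_{js}$. We expand it at $T=0$. With $T_j=(T_{js})_{s<K}$,
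$$\Big(1+\sum_sT_{js}\Big)^{-1}=\sum_{\alpha\in\mathbb N^{K-1}}c_\alpha T_j^\alpha,\qquad c_\alpha=(-1)^{|\alpha|}\frac{|\alpha|!}{\alpha!}\ne0.$$
The operator $\partial/\partial y_s$ multiplies $T_j^\alpha$ by $\alpha_s$. Hence the series $\sum_j\sum_\alpha c_\alpha Q_j(\alpha)T_j^\alpha$ reduces to its constant term. So each $Q_j$ vanishes on $\mathbb N^{K-1}\setminus\{0\}$ and is the zero polynomial. ∎

**Lemma 2.**

*(a) If $v$ is a null direction, then $\dot\pi_0\not\equiv0$. In particular, $f_0$ is then not rough.*

*(b) If $k\ge2$ and $\mu$ is a rational function of $x$, then all $\ell_j$ vanish.*

*(c) If there is a flat null direction, then every neighborhood of $\bar G$ contains a parameter confounded with $\bar G$.*

*Proof.* (a) Suppose $\dot\pi_0\equiv0$. Then (5) and Lemma 1 give $V_j=0$ and $\dot\pi_j=0$ for all $j$. So $\ell_j=\mu=\ell_0=0$, and (R1) gives $v=0$, a contradiction. The second claim follows by solving (2) for $f_0$.

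(b) We have $\sum_{j=0}^k(\ell_j-\mu)e^{\bar g_j}=0$. Exponentials with distinct slopes are linearly independent over the rational functions. By (R3), $\ell_j=\mu=\ell_0=0$.

(c) Let the direction move $\tau_j$ at speed $c_j$. Then (2) reads $\sum_{j\ge1}c_je^{\bar g_j}\big(f(\cdot,\bar\eta_j)-p_{\bar G}\big)=0$. Therefore
$$f_0+\sum_{j\ge1}(1+tc_j)e^{\bar g_j}f(\cdot,\bar\eta_j)=\Big(1+\sum_{j\ge1}(1+tc_j)e^{\bar g_j}\Big)p_{\bar G}.$$
So adding $\log(1+tc_j)$ to each $\bar\tau_j$ leaves the density unchanged. By (R2) the $\bar\eta_j$ are distinct, so $D$ is the Euclidean distance near $\bar G$. ∎

The next lemma handles null directions that move only the gate.

**Lemma 3.** *Let $\ell_1,\ell_2$ be linearly independent affine functions. For a pair $\gamma=(\gamma_1,\gamma_2)$ of affine functions put*
$$\Psi(\gamma)=(e^{\gamma_1}-1)\ell_2-(e^{\gamma_2}-1)\ell_1\in L^2(P_X).$$
*There are no sequences $\gamma,\gamma'\to0$ with $t=\|\gamma-\gamma'\|>0$ such that $\Psi(\gamma)=o(t^2)$ and $\Psi(\gamma)-\Psi(\gamma')=o(t^3)$.*

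*Proof.* Suppose such sequences exist. Then also $\Psi(\gamma')=o(t^2)$.

*Step 1: reduction to one variable.* The polynomials $\ell_1,\ell_2$ are coprime, and we may assume that $\ell_1$ is nonconstant. The derivative of $\Psi$ at $0$ is $\gamma\mapsto\gamma_1\ell_2-\gamma_2\ell_1$, so its kernel is spanned by $\ell=(\ell_1,\ell_2)$. Let $\Pi$ be the orthogonal projection onto its range, and let $z$ be a linear functional with $z(\ell)=1$. By the inverse function theorem, $(z,w)=(z(\gamma),\Pi\Psi(\gamma))$ are analytic coordinates near $0$. Write $\Psi=\psi(z,w)$.

Along the sequences, $w,w'=o(t^2)$ and $w-w'=o(t^3)$. Hence $|z-z'|\asymp t$, and both $\psi(z,0)$ and $\psi(z',0)$ are $o(t^2)$. Moreover,
$$\psi(z,0)-\psi(z',0)=\psi(z,w)-\psi(z',w')+O\big(|z-z'|\,\|w\|+\|w-w'\|\big)=o(t^3).$$

Let $m$ be the order of vanishing of $\psi(\cdot,0)$ at $0$. If $m\le2$, then $z,z'=o(t)$, which contradicts $|z-z'|\asymp t$. If $m=3$, take the inner product of $\psi(\cdot,0)$ with its leading coefficient. The resulting real function has derivative at least $cz^2$ near $0$, so its increment is at least $c|z-z'|^3/12$ in absolute value. This contradicts the last display. Thus $m\ge4$.

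*Step 2: $m\ge4$ is impossible.* The curve $\gamma(z)$ with coordinates $(z,0)$ satisfies $\gamma(z)=z\ell+O(z^2)$ and $\Psi(\gamma(z))=O(z^4)$. The Taylor coefficients of $e^{\gamma_i(z)}$ are polynomials in $x$. By coprimality there are polynomials $P_2,P_3$ with
$$e^{\gamma_i(z)}=1+(z+P_2z^2+P_3z^3)\,\ell_i+O(z^4),\qquad i=1,2.$$
Take logarithms. The coefficients of $z^2$ and $z^3$ in $\gamma_i(z)$ are $\ell_iA_i$ and $\ell_iB_i$, where
$$A_i=P_2-\ell_i/2,\qquad B_i=P_3-P_2\ell_i+\ell_i^2/3.$$
These coefficients must be affine, so $A_1$ and $B_1$ are constants. Let $L\ne0$ be the linear part of $\ell_1$. Then $P_2$ has leading form $L/2$ and $P_3$ has leading form $L^2/6$.

If $\ell_2$ is constant, then $\ell_2B_2$ has degree two, a contradiction. Otherwise $A_2$ and $B_2$ are constants too, and so $b=\ell_2-\ell_1$ is a nonzero constant. But then $B_2-B_1=b\big((\ell_1+\ell_2)/3-P_2\big)$ has linear part $bL/6\ne0$, again a contradiction. ∎

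**Lemma 4.** *Suppose $r(\bar G)=3$. Let $G(\epsilon)$ and $G'(\epsilon)$ be analytic arcs starting at $\bar G$, with $G-G'=\epsilon^av+O(\epsilon^{a+1})$ and $v\ne0$. Then $\operatorname{ord}(p_G-p_{G'})\le3a$.*

*Proof.* Suppose the order exceeds $3a$. The coefficient of $\epsilon^a$ is $\partial_vp_{\bar G}$, so $v$ is a null direction. We work in the ring $\mathbb F[[\epsilon]]$ of formal power series, and $\equiv$ means equality modulo $\epsilon^{3a+1}$. The series $\pi_j$ and $\pi_j'$ are units of this ring. The vectors
$$H_j=h(\cdot,\eta_j)-h(\cdot,\bar\eta_j),\qquad H_j'=h(\cdot,\eta_j')-h(\cdot,\bar\eta_j)$$
have entries in $\epsilon\,\mathbb F[[\epsilon]]$.

*Step 1: eliminating $f_0$.* By Lemma 2(a), $\kappa=(\pi_0-\pi_0')/\dot\pi_0$ belongs to $\mathbb F[[\epsilon]]$. Subtract $\kappa\,\partial_vp_{\bar G}$, which vanishes a.e., from $p_G-p_{G'}$. The terms containing $f_0$ cancel. By (5) and Taylor's formula, what remains is $\sum_j[Q_j]_j$, where
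$$Q_j=\pi_je^{\alpha^\top H_j}-\pi_j'e^{\alpha^\top H_j'}-\kappa\big(\dot\pi_j+\bar\pi_j\,\alpha^\top V_j\big).$$
Each $\epsilon$-coefficient of $Q_j$ is a polynomial in $\alpha$. The coefficients of $\sum_j[Q_j]_j$ up to order $3a$ vanish a.e., hence identically. Lemma 1 gives
$$Q_j\equiv0\qquad\text{for all }j\in[k]. \tag{6}$$

*Step 2: $v$ moves no adapter.* Suppose that an entry $V_{js}$ is nonzero, and write $H=H_{js}$ and $H'=H'_{js}$. Then $\operatorname{ord}(H-H')=a$. The coefficients of $\alpha_s^2$ and $\alpha_s^3$ in (6) give
$$\pi_jH^2\equiv\pi_j'H'^2,\qquad \pi_jH^3\equiv\pi_j'H'^3.$$
It follows that $\pi_jH^2(H-H')\equiv0$ and $\pi_j'H'^2(H-H')\equiv0$. At least one of $H,H'$ has order at most $a$, so one of these products has order at most $3a$. This is a contradiction. Hence all $V_j$ vanish, and by (R1) some $\ell_j$ is nonzero.

*Step 3: two of the $\ell_j$ are linearly independent.* Otherwise $\ell_j=c_j\ell_*$ for a nonzero affine function $\ell_*$ and constants $c_j$, not all zero. Dividing (5) by $\ell_*$ shows that moving each $\tau_j$ at speed $c_j$ is a flat null direction. This contradicts $r(\bar G)=3$. So $k\ge2$, and after relabeling $\ell_1$ and $\ell_2$ are linearly independent.

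*Step 4: the gate.* The constant term of (6) in $\alpha$, together with the definition of $\kappa$, gives
$$\pi_j-\pi_j'\equiv\kappa\,\bar\pi_j(\ell_j-\mu),\qquad j=0,1,2.$$
Put $\gamma_j=g_j-\bar g_j$ and $E=(1,e^{\gamma_1},e^{\gamma_2})$, and define $E'$ likewise. The vector $(\pi_j/\bar\pi_j)_{j=0}^2$ is a unit multiple of $E$. Therefore
$$\det\big[E,E',(0,\ell_1,\ell_2)\big]-\mu\det\big[E,E',(1,1,1)\big]\equiv0.$$
The $\epsilon$-coefficients of both determinants are polynomials in $x$. By Lemma 2(b), $\mu$ is not rational. So each determinant is $\equiv0$.

Let $u=(e^{\gamma_1}-1,e^{\gamma_2}-1)$ and $\ell=(\ell_1,\ell_2)$. Write $\wedge$ for the $2\times2$ determinant, so that $\Psi(\gamma)=u\wedge\ell$. The two congruences say that
$$\Psi(\gamma)\equiv\Psi(\gamma'),\qquad u\wedge u'\equiv0.$$
The identity $(u\wedge u')\,\ell=\Psi(\gamma)u'-\Psi(\gamma')u$ then gives $\Psi(\gamma)(u'-u)\equiv0$. Since $u'-u$ has order $a$, we get $\Psi(\gamma)=O(\epsilon^{2a+1})$. Also $\Psi(\gamma)-\Psi(\gamma')=O(\epsilon^{3a+1})$ and $\|\gamma-\gamma'\|\asymp\epsilon^a$. This contradicts Lemma 3. ∎

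**Proof of Theorem 1.** Suppose that $\|p_G-p_{G'}\|_2\gtrsim\|G-G'\|^r$ fails on every ball around $\bar G$. Then $(\bar G,\bar G,0)$ lies in the closure of
$$\big\{(G,G',c):\ \|p_G-p_{G'}\|_2^2<c\,\|G-G'\|^{2r}\big\}.$$
Curve selection gives analytic arcs with $G-G'=\epsilon^av+O(\epsilon^{a+1})$, $v\ne0$, and $\operatorname{ord}(p_G-p_{G'})>ra$. If $r=1$, this makes $v$ a null direction, a contradiction that does not use regularity. If $r=3$, it contradicts Lemma 4. Proposition 2 now gives (3), and with Jensen's inequality it gives (4). ∎

**Proof of Theorem 2.** Since $p_G$ is bounded below, the Kullback–Leibler divergence between the laws of one observation is at most a constant times $\|p_G-p_{G'}\|_2^2$. Le Cam's two-point bound and Pinsker's inequality give
$$\mathcal R_n(\Xi,f_0)\ge\tfrac12D(G,G')\big(1-C\sqrt n\,\|p_G-p_{G'}\|_2\big),\qquad G,G'\in\Xi. \tag{7}$$
If $r=\infty$, apply (7) to the pair from Lemma 2(c). Otherwise take $G,G'=\bar G\pm tv$, where $v\ne0$ is arbitrary if $r=1$ and is a null direction if $r=3$. The difference $p_G-p_{G'}$ is odd in $t$, with linear term $2t\,\partial_vp_{\bar G}$. So it is $O(t^r)$. Choosing $t=cn^{-1/(2r)}$ with $c$ small proves the bound.

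It remains to realize the three values. By Lemma 2(a), every rough $f_0$ has $r=1$. Next, for small $\xi\in\mathbb R^q$ let
$$f_0=\frac{M_{\bar G}}{1-\bar\pi_0}+\frac{\bar\pi_1\,\partial_\xi f(\cdot,\bar\eta_1)}{\bar\pi_0(1-\bar\pi_0)}. \tag{8}$$
This is a strictly positive probability vector on the support of $P_X$. Let $v$ move every intercept at unit speed and move $\eta_1$ along $\xi$. Then $\dot\pi_0=-\bar\pi_0(1-\bar\pi_0)$ and $\dot\pi_j=\bar\pi_0\bar\pi_j$ for $j\ge1$, so $v$ is null. If $\xi=0$, it is flat and $r=\infty$.

Now let $\xi\ne0$. By Lemma 2(a), a flat null direction would express $f_0$ as an $\mathbb F$-linear combination of the $f(\cdot,\bar\eta_j)$. Comparing with (8) through Lemma 1 would give $\partial_\xi h(\cdot,\bar\eta_1)=0$, against (R1). So $r=3$. ∎

**Proof of Corollary 1.** If $\Omega$ contains a confounded pair, let $\Xi_0$ be that pair and use (7).

Otherwise Lemma 2(c) shows that $r\le3$. Suppose (3) fails on a compact $\Xi\subset\Omega$. Then there are convergent sequences $G_m,G_m'$ in $\Xi$ with $\|p_{G_m}-p_{G_m'}\|_2/D(G_m,G_m')^r\to0$. The two limits have the same density, so they coincide after relabeling $G_m'$. This contradicts Theorem 1 at the common limit. Thus (3) holds, and (4) follows from Proposition 2. For the lower bound, let $\Xi_0$ be a ball around a point of order $r$ and use Theorem 2. ∎

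### A.2 Homogeneous-expert regime

**Proof of Corollary 2.** If $k=1$, changing $\bar\tau_1$ does not change the density, so there is a flat null direction.

Let $k\ge2$ and suppose $\partial_vp_{\bar G}=0$. Since $f_0=[1]_1$, equation (5) and Lemma 1 give $V_j=0$ for all $j$, and $\dot\pi_2=0$. Thus $\mu=\ell_2$ is affine. Lemma 2(b) and (R1) give $v=0$. ∎

### A.3 Heterogeneous-expert regime

Let $\mathbb F^\star$ be the field generated over $\mathbb R$ by the coordinates of $x$ and by $e^{b^\top x}$, $\Phi(b^\top x)$ and $e^{-(b^\top x)^2/2}$ for all $b\in\mathbb R^d$. It is closed under partial derivatives. It contains $\phi^{(m)}(b^\top x)$ for all $m\ge0$ and all the activations considered here. The following lemma is proved in Appendix B.1.

**Lemma 5.** *Let $\Theta$ be a finite set of nonzero vectors that are distinct up to sign. The $2|\Theta|$ functions $e^{\tanh(\theta^\top x)}$ and $e^{\mathrm{GELU}(\theta^\top x)}$, $\theta\in\Theta$, are algebraically independent over $\mathbb F^\star$.*

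We use it in the following way. Let $\phi$ be tanh or GELU, and consider finitely many adapters. Choose $\Theta$ to contain each of their nonzero weight vectors up to sign, and put $y_\theta=\phi(\theta^\top x)$. Every log-odds is then $0$, $y_\theta$, $-y_\theta$ (tanh only) or $y_\theta-\theta^\top x$ (GELU only).

Take an identity that is rational in the $e^{y_\theta}$ with coefficients in $\mathbb F^\star$. By Lemma 5, it remains true when $x$ is fixed and the $y_\theta$ are treated as free real variables. We call this *freeing the logits*.

**Proof of Theorem 3.** It suffices to show that $\Xi$ contains no confounded pair and no point with a null direction. The case $r=1$ of the proof of Theorem 1 and the compactness argument for Corollary 1 then give (3) and (4). The lower bound follows from (7) at an interior point.

*Step 1: reduction.* A confounded pair gives $Bf_0=A$ a.e., with $B=\pi_0'-\pi_0$ and $A=M_G-M_{G'}$. A null direction gives the same equation with $B=-\partial_v\pi_0$ and $A=\partial_vM_G$.

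If $B\not\equiv0$, then $f_0=A/B$ a.e. The entries of $A/B$ lie in the field generated by $\mathbb F^\star$ and the functions $e^{\phi(\theta^\top x)}$. This is impossible under (H1). It is also impossible under (H2) with $\phi_0\ne\mathrm{id}$, because by Lemma 5 this field does not contain $e^{\phi_0(a_s^\top x)}$ when $a_s\ne0$. Two cases remain:

- (I) $A=0$ and $B=0$;
- (II) $B\not\equiv0$, $\phi\ne\mathrm{id}$, and $A=B\tilde f$ identically, where $\tilde f(x)=\mathsf S\big((a_s^\top x+b_s)_{s<K}\big)$.

In both cases $A$ has entries in $\mathbb F^\star$. Below we write $f_j=f(\cdot,\eta_j)$, with entries $f_{js}$, and $Z_j=1/f_{jK}$.

*Step 2: $k\ge2$.* For a null direction, Lemma 1 with $\mathbb F=\mathbb F^\star$ gives $V_j=0$ and $\dot\pi_j=0$ for all $j$. So $v=0$, as in Lemma 2(a).

For a confounded pair, free the logits, with $\Theta$ containing every $\eta_{js}$. Let $y_{js}$ be the variable attached to $\eta_{js}$. For fixed $x$, the vector $M_G-M_{G'}$ does not depend on $y$. We have
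$$\partial M_G/\partial y_{js}=\pi_jf_{js}(e_s-f_j),$$
where $e_s$ is the $s$-th basis vector. Entry $s$ of this vector is positive and all others are negative.

So $y_{js}$ must occur in a log-odds of $G'$, say in adapter $i$. It occurs in only one log-odds, because $G'\in\Omega_0$. The sign of the last entry shows that it occurs with a plus sign. The position of the positive entry shows that it occurs in class $s$.

Equating last entries gives $\pi_je^{y_{js}}/Z_j^2=\pi_i'e^{h_s(\cdot,\eta_i')}/Z_i'^2$. Hence $Z_j/Z_i'$ does not depend on $y$. Both $Z_j$ and $Z_i'$ are Laurent polynomials in the $e^{y_\theta}$ with constant term $1$, so $Z_j=Z_i'$.

This holds for every $x$. The log-odds of adapter $i$ are therefore exactly $y_{j1},\dots,y_{j,K-1}$, each in its own class. Thus $\eta_i'=\eta_j$ and $\pi_i'=\pi_j$. The map $j\mapsto i$ is a permutation, because the $\eta_j$ are distinct. It follows that $\pi_0=\pi_0'$ and $g_j=g_i'$, so $D(G,G')=0$, a contradiction.

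*Step 3: $k=1$.* In case (I) the two gates agree and the two adapters agree, or else the derivatives of both along $v$ vanish. Since $\phi'(0)\ne0$, this gives $G=G'$ or $v=0$. Now consider case (II).

For a confounded pair, the last entry reads
$$\pi_1/Z_1-\pi_1'/Z_1'=(\pi_1-\pi_1')\tilde f_K.$$
Fix $x$ in the support of $P_X$ with, say, $\pi_1(x)>\pi_1'(x)$, and free the logits. The right side is a positive constant, so $Z_1$ is bounded in $y$. This forces $\eta_1=0$. Then $Z_1'$ does not depend on $y$, so $\eta_1'=0$. Both adapters are thus uniform, and hence so is $\tilde f$. This contradicts $a_s\ne0$.

For a null direction, the last entry reads
$$\Big(\dot\pi_1-\pi_1\sum_{s<K}V_{1s}f_{1s}\Big)\Big/Z_1=\dot\pi_1\tilde f_K.$$
Fix $x$ with $\dot\pi_1(x)\ne0$ and free the logits. The numerator is bounded in $y$, so $Z_1$ is bounded and again $\eta_1=0$. The identity becomes
$$\ell_1=\frac1K\Big(\ell_1-\frac{1+e^{g_1}}K\sum_{s<K}V_{1s}\Big)\Big(1+\sum_{s<K}e^{a_s^\top x+b_s}\Big),$$
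where each $V_{1s}$ is linear in $x$. Restrict it to a generic line through the origin and extend it to complex arguments. The last factor is an exponential sum with at least two frequencies, so by Hadamard's factorization theorem it has infinitely many zeros. The other factor is entire, while the nonzero affine function $\ell_1$ has at most one zero. This is a contradiction. ∎

**Proof of Theorem 4.** Let $p_G^\delta$ be the density (1) with pre-trained model $f_0^\delta$. Then
$$p_G^\delta-p_{G'}^\delta=(p_G-p_{G'})+\delta(\pi_0-\pi_0')(f^\dagger-f_0). \tag{9}$$
We claim that near $\bar G$, uniformly in $\delta\in[0,1]$,
$$\|p_G^\delta-p_{G'}^\delta\|_2^2\gtrsim\|G-G'\|^6+\delta^2\|G-G'\|^2. \tag{10}$$
If not, curve selection gives analytic arcs $G,G'$ starting at $\bar G$, and an analytic arc $\delta(\epsilon)$, such that $G-G'=\epsilon^av+O(\epsilon^{a+1})$ with $v\ne0$ and (9) has order greater than $\min\{3a,\,a+\operatorname{ord}\delta\}$.

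By Lemma 2(a), $f_0$ is not rough. Each Taylor coefficient of (9) has the form $A+B(f^\dagger-f_0)$, where $A$ is a vector of analytic quotients and $B$ is an analytic scalar. Since $f^\dagger$ is rough, this vanishes a.e. only if $A=0$ and $B=0$. So the order of (9) is the smaller of the orders of its two terms.

If $v$ is not null for $f_0$, the first term has order $a$. If $v$ is null, the first term has order at most $3a$ by Lemma 4, and the second has order $a+\operatorname{ord}\delta$ by Lemma 2(a). Either way we have a contradiction. This proves (10), and Proposition 2 gives the upper bound for the MLE.

For the lower bound, take any pre-trained model within distance $2\delta$ of $f_0$; the model $f_0^\delta$ is one. Let $v$ be a null direction for $f_0$. As in (9), the densities at $\bar G\pm tv$ differ by $O(t^3+\delta t)$. Apply (7) with $t=c\min\{n^{-1/6},\delta^{-1}n^{-1/2}\}$. ∎

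### A.4 The examples

**Example 1.** The point $\bar G$ is regular by Proposition 1(a). The model $f_0$ is (8) with $\xi/2$ in place of $\xi$. So $r(\bar G)=3$, with null direction $(0,2,\xi)$. This direction moves both $\tau$ and $\eta$, so the two-point bound applies to each of them separately.

Suppose that $f_0$ were a tanh adapter, and free the logits with $y=y_{\bar\eta}$. The first entry of $f_0$ becomes $\sigma(y)+V(x)\sigma'(y)$, where $V=\partial_\xi h(\cdot,\bar\eta)\not\equiv0$. The first entry of a tanh adapter is $\sigma(y)$, $\sigma(-y)$, or independent of $y$. The limits as $y\to\pm\infty$ leave only $\sigma(y)$. Then $V\equiv0$, a contradiction.

**Example 2.** The argument against confounded pairs in Step 3 of the proof of Theorem 3 used only that $\tilde f$ is positive on the support, is not uniform, and has entries in $\mathbb F^\star$. So it applies to this $f_0$. Proposition 2 and compactness then give $\mathcal R_n\to0$.

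Put $\ell=\sqrt5\,x+4$ and $w=(5x^2-\ell^2)/6$, which is affine. Let $G_t$ have $\eta=t$ and $g_1=t\ell+t^2w$. Since $\sigma(\tanh z)=\frac12+\frac z4-\frac{5z^3}{48}+O(z^5)$,
$$p_{G_t}(1\mid x)-f_0(1\mid x)=\Big(\frac12+\frac{t\ell}4+\frac{t^2w}4-\frac{t^3\ell^3}{48}\Big)\Big(-\frac x{2\ell}+\frac{tx}4-\frac{5t^3x^3}{48}\Big)+O(t^4).$$
The coefficient of $t$ is $x/8-x/8=0$. The coefficient of $t^3$ is $x(\ell^2-5x^2+6w)/96=0$. The difference $p_{G_t}-p_{G_{-t}}$ is odd in $t$, so it is $O(t^5)$, while $D(G_t,G_{-t})\asymp t$. Apply (7) with $t=cn^{-1/10}$.

## Appendix B. Proof of Auxiliary Results

### B.1 Proof of Lemma 5 and Proposition 1

**Proof of Lemma 5.** Suppose the functions are dependent. Take a nontrivial $\mathbb F^\star$-linear relation among their Laurent monomials with the fewest terms. After division by one term it reads $1+\sum_ia_ie^{u_i}=0$, where $a_i\ne0$ and each $u_i$ is a nontrivial integer combination of the exponents.

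Differentiating in any coordinate gives a shorter relation, which must be trivial. So each $a_ie^{u_i}$ is constant. Hence $e^u\in\mathbb F^\star$ for some nontrivial combination
$$u=\sum_\theta n_\theta\tanh(\theta^\top x)+\sum_\theta m_\theta\,\mathrm{GELU}(\theta^\top x).$$
We can write $e^u=A/B$ with $A$ and $B$ entire of order at most two. Restrict to a line $x=zx_0$ on which $B\not\equiv0$ and for which the numbers $c_\theta=|\theta^\top x_0|$ are positive and distinct.

If some $n_\theta\ne0$, take the largest $c_\theta$ among these. Then $u$ has a pole at $z=\mathrm i\pi/(2c_\theta)$. So $e^u$ has an essential singularity there, which $A/B$ does not.

Thus all $n_\theta$ vanish, and $e^u$ is a zero-free entire function of finite order. By Hadamard's theorem, $u$ is a polynomial in $z$. Every Taylor coefficient of GELU of positive even degree is nonzero. Hence $\sum_\theta m_\theta c_\theta^{2l}=0$ for all large $l$, which forces all $m_\theta=0$. This is a contradiction. ∎

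**Proof of Proposition 1.** (a) We have $\partial_\xi h_s=\phi'(\eta_{js}^\top x)\,\xi_s^\top x$ and $\phi'(0)\ne0$, which gives (R1). Since $\mathbb F_G\subset\mathbb F^\star$, Lemma 5 gives (R2) for tanh and GELU. For the sigmoid, $\sigma(z)-\frac12=\frac12\tanh(z/2)$, so Lemma 5 applies to the squares of the odds.

(b) The Gram determinant of the first $\eta$-derivatives of $h$ is analytic and not identically zero. So (R1) holds for almost every $G$, as does (R3). Likewise $\operatorname{Var}\psi_s(X,\omega)>0$ for almost every $\omega$.

The set where (R2) holds is Borel. Indeed, (R2) says that $\dim\operatorname{span}(\mathcal A\mathcal B)=|\mathcal B|\dim\operatorname{span}\mathcal A$ for all finite families $\mathcal A$ of monomials in the generators of $\mathbb F_G$ and $\mathcal B$ of distinct formal monomials in the odds. These are countably many conditions on ranks of Gram matrices that depend continuously on $G$.

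Fix the gates, and fix $\omega_1,\dots,\omega_k$ so that every $\psi_s(\cdot,\omega_j)$ is nonconstant. One countably generated field $\mathbb E_0$ contains all $e^{\chi_s(\cdot,\omega_j)}$ and contains $\mathbb F_G$ for every choice of the $\lambda_{js}$.

For a nonconstant analytic $\psi$, the functions $e^{\lambda\psi}$ are algebraically independent over $\mathbb R$ when $\lambda$ ranges over a $\mathbb Q$-linearly independent set. A countably generated field $\mathbb E$ has countable transcendence degree over $\mathbb R$. So $e^{\lambda\psi}$ is algebraic over $\mathbb E$ for only countably many $\lambda$.

Now choose the $\lambda_{js}$ one at a time, adjoining each new exponential to $\mathbb E_0$. At each step only countably many values violate independence. Fubini's theorem completes the proof. ∎

### B.2 Proof of Proposition 2

Let $F(G,G',\delta)$ be the difference $p_G-p_{G'}$ for the pre-trained model $(1-\delta)f_0+\delta f^\dagger$. It is analytic with values in $L^\infty$. We may assume $F\not\equiv0$. Let $\mathcal W$ be the set of all $F/\|F\|_2$ with $F\ne0$, $G,G'\in\Xi$ and $\delta\in[0,1]$.

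*Step 1: the size of $\mathcal W$.* We apply Hironaka's theorem, in the form given in [15], to the nonnegative analytic function $\|F\|_2^2$. Every point has a neighborhood $U$ and a proper analytic map $\varpi$ from a manifold to $U$, which is an isomorphism over $\{F\ne0\}$. Around each point of the manifold there are coordinates $u$ in which $\|F\circ\varpi\|_2^2=b(u)u^{2\nu}$, where $b>0$ is analytic and $\nu$ is a multi-index.

The inner product of $F\circ\varpi$ with any element of $L^2$ is analytic and $O(|u^\nu|)$. So its Taylor series contains only multiples of $u^\nu$. Hence $F\circ\varpi=u^\nu A(u)$, where $A$ is analytic with values in $L^\infty$ and $\|A\|_2=\sqrt b$. In this chart the normalized differences are $\pm A/\sqrt b$.

By compactness and properness, $\mathcal W$ lies in finitely many Lipschitz images of cubes in $L^\infty$. It is therefore bounded, and its $\varepsilon$-covering numbers in $L^\infty$ are polynomial in $1/\varepsilon$.

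Boundedness gives $\|F\|_\infty\lesssim\|F\|_2$. Since $\|F\|_2^2\le\|F\|_\infty\,\mathbb E_X\|F(X)\|$, we get $\mathbb E_X\|F(X)\|\asymp\|F\|_2$. The class probabilities are bounded below, so $\mathcal H\asymp\|F\|_2$.

*Step 2: the MLE.* Let $P$ and $P_n$ be the true and empirical laws of $(X,Y)$. Put $\rho=\|p_{\widehat G_n}-p_{G_*}\|_2\le\sqrt2$, and assume $\rho>0$. Then $p_{\widehat G_n}/p_{G_*}=1+\rho S$, where $S$ belongs to the class $\mathcal S=\{W/p_{G_*}:W\in\mathcal W\}$. Every member of this class has $PS=0$ and $PS^2\ge1$.

The likelihood ratios are bounded, so $\log(1+\rho S)\le\rho S-c\rho^2S^2$ for a constant $c>0$. The definition of the MLE gives $c\rho P_nS^2\le P_nS$. Therefore
$$c\rho\le c\rho\,PS^2\le\sup_{S\in\mathcal S}|(P_n-P)S|+\sqrt2\,c\sup_{S\in\mathcal S}|(P_n-P)S^2|.$$
The class $\mathcal S$ and the class of its squares are bounded and have polynomial sup-norm covering numbers, uniformly in $G_*$ and $\delta$. By the entropy-integral maximal inequality [19, Theorem 2.14.1], both suprema have second moment $O(1/n)$. ∎
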